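# Ties and incomparability in CP-nets of bounded in-degree: extremal results and weighting techniques

Claude

*Autonomous unpublished manuscript*

## Abstract

Approximating a CP-net by weighted soft constraints turns a partial order into a total preorder. Incomparable outcomes are either tied, which leaves the choice to the user, or ordered arbitrarily. We ask how large a set of tied outcomes can be guaranteed for an acyclic CP-net with $n$ features and at most $k$ parents per feature. If all domains have at least three values, we compute information preserving weights that tie $2^{\lceil n/(k+1)\rceil-1}$ outcomes. For $k\ge3$ no approximation can guarantee more, because this number is exactly the least width of the preference order of such a net. Binary features behave differently: for $k\ge 7$, the base-2 logarithm of the least width is $(1+O(k^{-2}))\,n/(k+3/2)+O(1)$.

## 1 Introduction and Motivation

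A configuration system often has to combine a customer's conditional preferences with a producer's constraints. Domshlak, Rossi, Venable and Walsh [2003] do this by translating an acyclic CP-net into weighted soft constraints. The translation keeps every preference entailed by the net, but it must also decide what to do with incomparable outcomes. They call a linearization less "brutal" when it ties such outcomes, since the user can then still choose among them.

How much of this choice can always be kept? Their weights may keep none: if each feature is a parent of the next, no two outcomes are tied. Other weights might do better, but only pairwise incomparable outcomes can be tied together. The limit is therefore the *width* of the net, that is, the largest size of a set of such outcomes. This leads to a question about CP-nets themselves. How close to a total order can a net be when each feature has at most $k$ parents?

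We first consider acyclic nets whose domains all have at least three values. We give a polynomial-time choice of weights that ties $2^{\lceil n/(k+1)\rceil-1}$ outcomes. For every $k\ge3$ and all domain sizes, we then construct a net whose outcomes split into that many chains. So the least width does not depend on the domain sizes once they exceed two, and weighted constraints give the best possible guarantee.

We then turn to binary features. Here the width is always at least $2^{(n-k-1)/(k+3/2)}$. For $k\ge7$ we construct nets that match the coefficient of $n$ in this exponent to within a factor $1+13/(k-6)^2$. Thus the constant $3/2$ cannot be replaced by a smaller one valid for all $k$. To our knowledge, the least width of CP-nets of bounded in-degree has not been studied before.

## 2 Formalisms for Ordering Outcomes

### 2.1 CP-nets

All CP-nets in this paper are acyclic. The features are numbered $1,\dots,n$ in a topological order. Feature $i$ has parents $Pa(i)$, children $Ch(i)$, and a domain of $D_i+1\ge2$ values. For each assignment to $Pa(i)$, the net gives a strict total order on this domain.

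An *outcome* assigns a value to every feature. A *worsening flip* changes one feature to a value that is less preferred, given its parents. We write $\alpha\succ\beta$ if a nonempty sequence of worsening flips leads from $\alpha$ to $\beta$. This is a strict partial order [Boutilier et al., 2004a].

The *rank* $r_i(\alpha)\in\{0,\dots,D_i\}$ counts the values of feature $i$ that are preferred to its value in $\alpha$, given the parent values in $\alpha$. Reading the features in order shows that $\alpha\mapsto r(\alpha)$ is a bijection from outcomes to $\prod_i\{0,\dots,D_i\}$. We mostly work with these *rank vectors*.

### 2.2 Weighted soft constraints

A *linearization* is a total preorder on the outcomes. It is *information preserving* if it puts $\alpha$ strictly above $\beta$ whenever $\alpha\succ\beta$.

The min+ approximation of Domshlak et al. has one soft constraint for each feature and its parents. It orders outcomes by the penalty $\sum_i w_i r_i(\alpha)$, with smaller penalties preferred. We call the weights *admissible* if

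$$w_j>\sum_{c\in Ch(j)}D_cw_c\qquad\text{for every } j. \tag{1}$$

Admissible weights preserve information, as in the proof of their Theorem 3. A worsening flip of $j$ adds at least $w_j$ to its own term, and removes at most the right side of (1) from the others.

Domshlak et al. take $w_j=\sum_{c\in Ch(j)}(D_c+1)w_c$, with $w_j=1$ if $j$ has no children. If each feature is a parent of the next, induction gives $w_j>\sum_{l>j}D_lw_l$, so all penalties are distinct. Our running example is a path of five three-valued features. It receives the weights $81,27,9,3,1$, and its 243 outcomes receive 243 different penalties.

## 3 Ties and Incomparability

An *antichain* is a set of pairwise incomparable outcomes, and the width is the largest size of an antichain. Outcomes tied by an information preserving linearization form an antichain. Conversely, any antichain $A$ can be tied. List first the outcomes preferred to some member of $A$, then $A$ as one class, and then the rest, ordering the first and last groups consistently with $\succ$.

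The width also has a meaning in constrained optimization. Under hard constraints, the feasible outcomes that no feasible outcome dominates [Boutilier et al., 2004b] form an antichain, and every antichain arises in this way. So the width is the largest possible number of undominated solutions.

To study the width we count flips from parents to children, adapting a technique of Boutilier et al. [2004a] and Bigot et al. [2013]. For rank vectors $u,v$, define the vector $m=m(u,v)$ by

$$m_i=v_i-u_i+D_iM_i,\qquad M_i=\sum_{p\in Pa(i)}m_p .$$

Write $u\sqsubseteq v$ if $m_i\ge0$ for all $i$. Since $m$ is an invertible linear function of $v-u$, this is a partial order. Two vectors are incomparable exactly when $m$ has entries of both signs. We will often use

$$m_i\ge D_i(M_i-1). \tag{2}$$

The *alternating net* on a given graph has domains $\{0,\dots,D_i\}$. Feature $i$ prefers smaller values if the sum of its parents' values is even, and larger values otherwise.

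**Lemma 1.** *In every acyclic CP-net, $\alpha\succeq\beta$ implies $r(\alpha)\sqsubseteq r(\beta)$. In an alternating net the converse also holds.*

**Proof:** Let $u=r(\alpha)$ and $v=r(\beta)$. We may restrict attention to flips that raise the rank of the flipped feature by one. Suppose a sequence from $\alpha$ to $\beta$ flips feature $i$ exactly $f_i$ times. Each flip of a parent lowers $r_i$ by at most $D_i$, so $f_i\le v_i-u_i+D_i\sum_{p\in Pa(i)}f_p$. By induction, $0\le f_i\le m_i$.

Now let the net be alternating and let $m\ge0$. Suppose we have a sequence that takes the features $l<i$ from $\alpha$ to $\beta$, flipping each exactly $m_l$ times. It contains $M_i$ flips of parents of $i$, and each reverses the order on the domain of $i$. We insert flips of $i$, which do not affect earlier features.

If $M_i=0$, insert $v_i-u_i=m_i$ flips. Otherwise, move $i$ to its worst value before each parent flip, which then turns it into the best value. After the last parent flip, insert $v_i$ more. The total is $(D_i-u_i)+(M_i-1)D_i+v_i=m_i$. In both cases the final rank is $v_i$. $\Box$

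Thus an antichain of $\sqsubseteq$ gives an antichain in every net on the graph, and the alternating net has exactly the width of $\sqsubseteq$. In our example, $u=(0,2,2,0,0)$ and $v=(1,0,0,2,2)$ give $m_1=1$, $m_2=0$ and $m_3=-2$. These two outcomes are incomparable whatever the preference tables are.

## 4 Approximating CP-nets with Many Ties

Earlier work says little about how small the width can be. Ahmed and Mouhoub [2021] characterize, within a class of CP-nets, those that are totally ordered. These need an arc between every two features. Wilson et al. [2019] show that in a binary net, an outcome dominates every outcome whose set of violated preferences strictly contains its own. With Sperner's theorem, this bounds the width from above by $\binom{n}{\lfloor n/2\rfloor}$. For a binary path, $\sqsubseteq$ is the poset $M(n)$, whose width was determined by Stanley [1980].

Other weights have been proposed by Li et al. [2011] and Laing et al. [2019], mainly to prune dominance queries. Our basic way of creating a tie is related to the rule $10\cdots0\leftrightarrow01\cdots1$, which gives multiple representations of an integer in Fibonacci-like number systems [Kocábová et al., 2007]. Here it has to work on an arbitrary graph.

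### 4.1 Features with three or more values

We choose features $h_1<\dots<h_t$, called *heads*, each of which will double the number of tied outcomes. Given the heads, the weights are computed as follows.

> **Weight computation.** Set $\pi_{t+1}=0$. For $i=n,\dots,1$:
>
> 1. Let $T_i=\sum_{l>i}D_lw_l$.
> 2. If $i$ is not a head, set $w_i=T_i+1$.
> 3. If $i=h_s$, set $w_i=T_i-2\pi_{s+1}$ and $\pi_s=T_i-\pi_{s+1}$.

Note that $w_{h_s}=\pi_s-\pi_{s+1}$. In our example, the heads $1$ and $3$ give the admissible weights $58,25,8,3,1$. The four rank vectors

$$(1,0,1,0,0),\quad(1,0,0,2,2),\quad(0,2,1,2,2),\quad(0,2,2,0,0)$$

all have penalty $\pi_1=66$. The difficulty is to choose many heads without violating (1).

**Theorem 1.** *Given an acyclic CP-net with $n$ features and in-degree at most $k$, one can compute in polynomial time admissible integer weights under which $2^t$ outcomes have the same penalty, where*

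*(a) $t=\lceil n/(k+1)\rceil-1$ if every domain has at least three values;*

*(b) $t=\lfloor n/(k+2)\rfloor$ for arbitrary domains.*

**Proof:** First we show, by downward induction on $s$, that $2^{t-s+1}$ rank vectors vanishing before $h_s$ have penalty $\pi_s$. Start from the zero vector, of penalty $\pi_{t+1}$. Given $u$ of penalty $\pi_{s+1}$, vanishing up to $h_s$, form two vectors. The first is $u$ with a $1$ at $h_s$. The second is $u$ with $u_l$ replaced by $D_l-u_l$ for all $l>h_s$. Their penalties are $w_{h_s}+\pi_{s+1}$ and $T_{h_s}-\pi_{s+1}$, both equal to $\pi_s$. All vectors formed in this way are distinct.

It remains to choose the heads and prove (1). We prove (1) from feature $n$ downwards, so all later weights may be assumed positive. It is then clear for a feature that is not a head. For a head $h_s$, it is equivalent to

$$\sum_{l>h_s,\ l\notin Ch(h_s)}D_lw_l>2\pi_{s+1}. \tag{3}$$

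(a) Let $p_s=n-(t-s)(k+1)$ for $0\le s\le t$, so that $p_0\ge1$. For $s\ge 1$, consider the block $B_s=\{p_{s-1}+1,\dots,p_s\}$ of $k+1$ features. Call it *full* if every two of its features are joined by an arc.

- If $B_s$ is full, then $p_s$ has no parent outside $B_s$. Set $h_s=p_{s-1}$ and $z_s=p_s$.
- Otherwise, choose $h_s<z_s$ in $B_s$ with no arc between them.

In both cases $z_s\notin Ch(h_s)$, and $h_s<z_s\le h_{s+1}$ for $s<t$. Moreover, $z_s$ is a head only if $z_s=p_s=h_{s+1}$, and then $B_{s+1}$ is full.

Fix $s$, and let $q\ge s$ be least such that $z_q$ is not a head. It exists because $z_t$ is not a head. The blocks $B_{s+1},\dots,B_q$ are full, so none of $z_s,\dots,z_q$ is a child of $h_s$. All but the last of them are the heads $h_{s+1},\dots,h_q$, whose weights telescope:

$$w_{z_s}+\dots+w_{z_q}=\pi_{s+1}-\pi_{q+1}+w_{z_q}.$$

We have $w_{z_q}>\pi_{q+1}$. This is clear if $q=t$, and otherwise $w_{z_q}>T_{z_q}\ge T_{h_{q+1}}\ge\pi_{q+1}$. Hence the displayed sum exceeds $\pi_{s+1}$. Since every $D_l\ge2$, (3) follows.

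(b) Take $t$ disjoint blocks of $k+2$ consecutive features. Let $z_s$ be the last feature of block $s$, and let $h_s$ be an earlier feature of that block which is not its parent. No $z_s$ is a head. For $s<t$ we get $w_{z_s}>T_{z_s}\ge w_{h_{s+1}}+T_{h_{s+1}}=2\pi_{s+1}$, and also $w_{z_t}>0=2\pi_{t+1}$. This proves (3).

Finally, $T_{i-1}+1\le(D_i+1)(T_i+1)$. So no weight exceeds the number of outcomes, and the computation takes polynomial time. $\Box$

The next theorem shows that, for $k\ge3$, no linearization can improve the guarantee in (a), whether or not it comes from soft constraints.

**Theorem 2.** *For every $k\ge3$, every $n$, and all domain sizes, there is an acyclic CP-net of in-degree at most $k$ whose outcomes can be partitioned into $2^{\lceil n/(k+1)\rceil-1}$ chains.*

**Proof:** Divide the features into consecutive blocks of size $k+1$, the last possibly shorter. Put in all forward arcs within each block. From each block $b_0,\dots,b_k$ to the next block $c_0,\dots,c_k$, add the arcs

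$$b_k\to c_0,\dots,c_{k-1},\qquad b_0,\dots,b_{k-2}\to c_0,\qquad b_{k-1}\to c_1,$$

omitting those that end beyond $n$. Then $c_0$ and $c_k$ have $k$ parents, $c_1$ has three, and every other $c_l$ has $l+1\le k$. Take the alternating net on this graph.

The *index* of a block in a rank vector is the number obtained by reading its ranks as digits, most significant first, with radix $D_i+1$ at feature $i$. Label each rank vector by the parities of the indices of all blocks except the last. There are $2^{\lceil n/(k+1)\rceil-1}$ labels. By Lemma 1, it suffices to show that distinct vectors $u,v$ with the same label are comparable under $\sqsubseteq$.

Let $b_0,b_1,\dots$ be the first block in which they differ, and assume that $v$ has the larger index there. The vector $m=m(u,v)$ vanishes on earlier blocks. Let $\Delta_l$ be the index of $v$ minus that of $u$ on the prefix $b_0,\dots,b_l$, with $\Delta_{-1}=0$. Then

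$$\Delta_l=(D_{b_l}+1)\Delta_{l-1}+v_{b_l}-u_{b_l}.$$

By induction, $M_{b_l}=\Delta_{l-1}$ and $m_{b_l}=\Delta_l-\Delta_{l-1}$. The first nonzero entry of $m$ is positive, so (2) gives $m\ge0$ throughout this block. If it is the last block, we are done.

Otherwise, call a block *strong* if its entries of $m$ are nonnegative, their sum is at least two, and the last is positive. Our block is strong. Its sum is $\Delta_k$, which is positive and even. If $m_{b_k}$ were zero, then $M_{b_k}=\Delta_k\ge2$, contradicting (2).

Now let $b_0,\dots,b_k$ be any strong block, followed by $c_0,\dots,c_k$. Since $b_k$ is a parent of $c_0,\dots,c_{k-1}$, (2) shows in turn that their entries are nonnegative. Either $m_{b_k}\ge2$, or some other $b_l$ has a positive entry. In both cases $M\ge2$ at $c_0$ or at $c_1$, so one of these has a positive entry. It follows that $M_{c_2}\ge2$ and $m_{c_2}\ge1$, and then that $M_{c_k}\ge2$ and $m_{c_k}\ge1$. So the next block is strong too. If it is a short last block, the same argument shows that its entries are nonnegative. Hence $u\sqsubseteq v$. $\Box$

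**Corollary 1.** *Fix $k\ge3$ and $n$ domains, each with at least three values. The least width of an acyclic CP-net on these domains with in-degree at most $k$ is exactly $2^{\lceil n/(k+1)\rceil-1}$.*

### 4.2 Binary features

In this subsection every $D_i=1$. The proof of Theorem 1(a) then fails, because it needs $D_l\ge2$ to make room for two copies of the same antichain. We instead join two different antichains, one starting a position later than the other. This delays half of the construction by one feature, and is the source of the constant $3/2$.

Let $<_{lex}$ be the lexicographic order on integer vectors, which is compatible with addition. Let $e_j$ be the $j$th unit vector. Let $\nu_j$ be the 0/1 vector whose ones mark the features $l>j$ that are not children of $j$.

We describe antichains by objects called *combs*. Each comb $K$ has a *size* $|K|$ and a 0/1 vector called its *top*.

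- The trivial comb has size $1$ and top $0$.
- If combs $K,K'$ have tops $P,P'$ with $P+P'<_{lex}\nu_j$, then $(j;K,K')$ is a comb of size $|K|+|K'|$ and top $e_j+P$.

The inequality forces $P$ and $P'$ to vanish up to position $j$. Since $\nu_n=0$, no top has a one at position $n$.

**Lemma 2.** *For every comb $K$, there is an antichain of $\sqsubseteq$ consisting of $|K|$ vectors, all lexicographically at most the top of $K$.*

**Proof:** For the trivial comb take $\{0\}$. For $(j;K,K')$, let $A,A'$ be antichains for $K,K'$. Take the vectors $e_j+a$ for $a\in A$ and $\bar b$ for $b\in A'$, where the bar complements all positions after $j$. All are lexicographically at most the new top, and each of the two groups is an antichain.

Consider $m=m(\bar b,e_j+a)$. It vanishes before $j$, and $m_j=1$. If $l>j$ and $m$ vanishes strictly between $j$ and $l$, then $m_l=a_l+b_l-\nu_j(l)$. Since $a+b<_{lex}\nu_j$, the first nonzero entry after $j$ exists and is negative. So the two vectors are incomparable. $\Box$

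For $1\le i\le n+1$, let $F(i)$ be the largest size of a comb whose top vanishes before $i$. Then $F$ is nonincreasing and $F(n+1)=1$.

**Lemma 3.** *Let $j<n$ not be a parent of $n$, and let $z$ be its first non-child after $j$. If $j$ has a child after $z$, let $y$ be the first such child, let $x$ be the first non-child after $y$, and put $\eta=F(x+1)/F(y)$. Otherwise put $\eta=1$. Then*

$$F(j)\ge2\sqrt{\eta\,F(z)F(z+1)}.$$

**Proof:** Every comb is a *tail* of itself, and the proper tails of $(l;K,K')$ are the tails of $K$. A tail may be replaced by any comb whose top is lexicographically no larger, since all the defining inequalities remain true. The size then changes by the difference between the two sizes.

Among the combs attaining $F(i)$, choose $K_i$ with lexicographically least top $P_i$. Let $(l;K,K')$ be a tail of $K_i$, where $K,K'$ have tops $P,P'$. Then $P\le_{lex}P'$, or exchanging $K$ and $K'$ would lower the top. Also $|K|\le|K'|$, or using $(l;K,K)$ would increase the size. Finally $P(l+1)=0$, since otherwise $P'(l+1)=1$ as well and $P+P'>_{lex}\nu_l$. Consequently:

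(i) $P_i$ has no two consecutive ones;

(ii) every proper tail of $K_i$ has size at most $F(i)/2$.

Let $R=[z,y-1]$, or $R=[z,n]$ if $y$ is undefined. Both $\nu_j$ and $S=P_z+P_{z+1}$ vanish before $R$, and $\nu_j$ equals $1$ on $R$.

Suppose first that $S(l)\ne1$ for some $l\in R$, and take the first such $l$. If $S(l)=2$, then $l>z$ and $S(l-1)=1$, which contradicts (i). So $S(l)=0$ and $S<_{lex}\nu_j$. Hence $F(j)\ge F(z)+F(z+1)$, which suffices because $\eta\le1$. This case always applies when $y$ is undefined, since $S(n)=0$.

Now suppose that $S=1$ throughout $R$. Then $y$ and $x$ are defined, and $P_z(z)=1$. The vector $\nu_j$ is $0$ on $[y,x-1]$ and $1$ at $x$. So two combs can be joined at $j$ if the sum of their tops agrees with $S$ before $y$ and vanishes on $[y,x]$.

For any $i$ such that $P_i$ has a one before $y$, define a comb $K_i^*$ as follows. If $P_i$ vanishes on $[y,x]$, let $K_i^*=K_i$. Otherwise, let $L$ be the proper tail whose top is the part of $P_i$ from $y$ onwards, and replace $L$ by $K_{x+1}$, whose top is smaller. Either way, the top of $K_i^*$ agrees with $P_i$ before $y$ and vanishes on $[y,x]$. Since $|L|\le F(i)/2$ and $F(x+1)=\eta F(y)\ge\eta|L|$, we obtain

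$$|K_i^*|\ge\tfrac{1+\eta}{2}F(i)\ge\sqrt\eta\,F(i),\qquad |K_i^*|\ge\min\{F(i),\ \tfrac12F(i)+F(x+1)\}.$$

If $y\ge z+2$, then (i) gives $P_{z+1}(z+1)=1$. Joining $K_z^*$ and $K_{z+1}^*$ yields

$$F(j)\ge\sqrt\eta\,\bigl(F(z)+F(z+1)\bigr).$$

If $y=z+1$, then $F(x+1)=\eta F(z+1)$. Joining $K_z^*$ and $K_{x+1}$ yields

$$F(j)\ge\min\{F(z)+\eta F(z+1),\ \tfrac12F(z)+2\eta F(z+1)\}.$$

In each case the arithmetic-geometric mean inequality completes the proof. $\Box$

The loss $\eta$ is caused by the distant children of $j$. These use up in-degree, so we can average the loss over all features.

**Theorem 3.** *Every acyclic binary CP-net with $n$ features and in-degree at most $k$ has width at least $2^{(n-k-1)/(k+3/2)}$.*

**Proof:** Put $g(p)=\log_2F(p)-\log_2F(p+1)\ge0$ for $1\le p\le n$. These numbers sum to $\log_2F(1)$. Taking logarithms in Lemma 3 gives

$$2\le2\sum_{p=j}^{z-1}g(p)+g(z)+\sum_{p=y}^{x}g(p),$$

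where the last sum is absent if $y$ is undefined. The features in $[j+1,z-1]$ and $[y,x-1]$ are children of $j$. Therefore

$$2\le g(j)+\sum_{p\in\{j\}\cup Ch(j)}\bigl(g(p)+g(p+1)\bigr).$$

This holds for at least $n-k-1$ features $j$, and each $p$ belongs to at most $k+1$ of the sets $\{j\}\cup Ch(j)$. Summing over these $j$ gives

$$2(n-k-1)\le(2k+3)\log_2F(1).$$

By Lemmas 1 and 2, the width is at least $F(1)$. $\Box$

The obvious candidate for a matching net lets every feature depend on the preceding $k$. It does not work. In each of $t=\lfloor n/(k+1)\rfloor$ consecutive blocks, choose the ranks $10\cdots0$ or $01\cdots1$. Each exchange contributes a distinct unit vector to $m$, so the width is at least $\binom{t}{\lfloor t/2\rfloor}$. However, it is enough to change the parents of one feature in every $k+3/2$.

**Theorem 4.** *Let $k\ge7$ and $\mu=2+18/(k-6)^2$. For every $n$, there is an acyclic binary CP-net with $n$ features, in-degree at most $k$, and width at most $2\mu^{\,2+n/(k+3/2)}$.*

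**Proof:** *The net.* Let $s=\lfloor k/2\rfloor\ge3$, $\sigma_q=q(k+3/2)$ and $y_q=\lfloor\sigma_q\rfloor$ for $q\ge0$. Consecutive $y_q$ differ by $k+1$ or $k+2$. Define a graph on the positive integers as follows, omitting parents below $1$.

- Each $y_q$ with $q\ge1$ has the parents $y_q-l$, for $1\le l\le s$ and for $k+2\le l\le k+s+1$.
- Every other feature has the preceding $k$ features as parents.

The in-degree is at most $k$, and every feature is a parent of the next three. Take the alternating net on the first $n$ features. We extend rank vectors by zeros beyond $n$, which does not change whether $m(u,v)\ge0$.

*A comparability test.* Let $m=m(u,v)$ and $\delta=v-u$. Suppose that $m_i\ge1$ and no earlier entry is negative. Then $u\sqsubseteq v$ in each of the following cases:

(A) $m_i\ge2$;

(B) for some $l>i$, feature $i$ is a parent of all of $i+1,\dots,l+1$, and either $\delta_l\ge0$ or $l$ has a parent $i'<i$ with $m_{i'}\ge1$.

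In case (A), (2) gives $m_{i+1}\ge1$. In case (B), (2) shows that $m$ is nonnegative up to $l+1$. The condition on $l$ gives $m_l\ge1$, and then $m_{l+1}\ge m_i+m_l-1\ge1$. In both cases there are two consecutive positive entries with no earlier negative entry. By (2), all later entries are positive.

*A recurrence.* Let $W(j)$ be the largest size of an antichain whose vectors agree before position $j$. It is nonincreasing, and equals $1$ for $j>n$, including $j=\infty$. Consider such an antichain of size $W(j)$, with $j\le n$. If its vectors also agree at $j$, then $W(j)=W(j+1)$. Otherwise split it into nonempty parts $A_0,A_1$ according to position $j$.

Let $p$ be the first position after $j$ where some $u\in A_0$ has a zero. Let $p'$ be the first position after $j$ where some $v\in A_1$ has a one. Fix such $u$ and $v$. If there is no such $v$, take $p'=\infty$ and any $v\in A_1$. Put $a=\min(p,p')$ and $b=\max(p,p')$. Then

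$$W(j)\le W(a)+W(b).$$

For this pair, $m$ vanishes before $j$ and $m_j=1$. Also $\delta_a\ge0$, $\delta_b\ge0$ if $b$ is finite, and $\delta_a=1$ if $a=b$. The pair is incomparable, so neither (A) nor (B) can apply. In particular, if $j$ is a parent of all of $j+1,\dots,e$, then $a\ge e$ by (B), and $m$ is nonnegative up to $e$ by (2).

Choose $q$ with $y_{q-1}\le j<y_q$. If $y_q-j\ge s$, then $j$ is a parent of $j+1,\dots,y_q-2$. Hence

$$W(j)\le\max\{W(j+1),\ 2W(y_q-2)\}. \tag{4}$$

If $y_q-j<s$, then $j$ is a parent of $j+1,\dots,j+k$, so $a\ge j+k$. Suppose $a=j+k$. Then $m_a\ge1+\delta_a\ge1$. With $i=a$, (A) excludes $b=a$, and (B) with $l=b$ excludes $b=a+1$ and $b=a+2$. So $b\ge j+k+3$.

Next suppose $a=b=j+k+1$. Then $m_a\ge1$ and $1\le y_{q+1}-a\le s$. So $a$ is a parent of all of $a+1,\dots,y_{q+1}+1$, and $j$ is a parent of $y_{q+1}$. This is excluded by (B), with $i=a$, $l=y_{q+1}$ and $i'=j$. Thus, when $y_q-j<s$,

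$$W(j)\le\max\{W(j+1),\ W(j+k)+W(j+k+3),\ W(j+k+1)+W(j+k+2)\}. \tag{5}$$

*Solving the recurrence.* Put $\ell=s-5/2$, so that $2\ell\ge k-6$, and define

$$\varphi(x)=\min\{2,\ 1+\max(0,x-5/2)^2/\ell^2\}.$$

This function is nondecreasing. It equals $1$ for $x\le5/2$ and $2$ for $x\ge s$. The function $\varphi(x)-x^2/\ell^2$ is a minimum of two concave functions, and so is concave. Hence, for $0\le h\le3/2$,

$$\varphi(x+h)+\varphi(x-h)\le2\varphi(x)+2h^2/\ell^2\le\mu\varphi(x). \tag{6}$$

For $y_{q-1}\le j<y_q$, let $U(j)=\mu^{-q}\varphi(\sigma_q-j)$. Since $\mu\ge2$, the function $U$ is nonincreasing, and

$$U(i)\le\mu^{-q-1}\varphi(\sigma_{q+1}-i)\qquad\text{for all } i\ge y_q .$$

If $y_q-j\ge s$, then $U(j)=2\mu^{-q}=2U(y_q-2)$. If $y_q-j<s$, apply (6) with $x=\sigma_q-j$. The choices $h=3/2$ and $h=1/2$ give

$$U(j)\ge U(j+k)+U(j+k+3),\qquad U(j)\ge U(j+k+1)+U(j+k+2).$$

So $U$ satisfies (4) and (5) with the inequalities reversed.

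The bound $W(j)\le U(j)/U(n+k+3)$ holds for $n<j\le n+k+3$. By downward induction it holds for $j=1$. Choose $q$ with $y_{q-1}\le n+k+3<y_q$. Then $W(1)\le2\mu^{q-1}$ and $q-1\le2+n/(k+3/2)$. By Lemma 1, the width of the net is $W(1)$. $\Box$

### 4.3 Comparing the two cases

The following table gives the bounds on the base-2 logarithm of the least width. The last entry uses $\log_2\mu\le1+13/(k-6)^2$.

| Domains | In-degree bound | Lower bound | Upper bound |
|---|---|---|---|
| all of size $\ge3$ | $k\ge3$ | $\lceil \frac{n}{k+1}\rceil-1$ | $\lceil \frac{n}{k+1}\rceil-1$ |
| binary | $k\ge3$ | $\frac{n-k-1}{k+3/2}$ | $\lceil \frac{n}{k+1}\rceil-1$ |
| binary | $k\ge7$ | $\frac{n-k-1}{k+3/2}$ | $\bigl(1+\frac{13}{(k-6)^2}\bigr)\frac{n}{k+3/2}+O(1)$ |

With three or more values and $k\ge3$, the least width doubles exactly once every $k+1$ features. With two values and $n\to\infty$, it doubles on average once every $k+3/2-O(1/k)$ features. For each fixed $k\ge38$ we have $(k-6)^2>26(k+1)$, so the binary minimum is smaller by a factor exponential in $n$.

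The nets of Theorem 2 also show both what new weights can achieve and what they cannot. Let every domain have size $d\ge3$, let $n\ge k+2$, and put $t=\lceil n/(k+1)\rceil-1$. Each feature is a parent of the next, so the weights of Domshlak et al. tie nothing. The weights of Theorem 1(a) tie a maximum antichain.

Even so, no information preserving linearization of these nets ties more than $2^td^n$ ordered pairs. By Theorem 1, two assignments to the first $k+2$ features are incomparable, and so is any pair of outcomes extending them. There are therefore at least $d^{2(n-k-2)}$ incomparable ordered pairs. For fixed $k$ and $d$, every such linearization must strictly order all but an exponentially small fraction of the incomparable pairs.

## 5 Future Work

The antichains of Theorem 3 can be tied by some linearization, but we have not shown that admissible weights can tie them. For binary features, our guarantee for weights is only $2^{\lfloor n/(k+2)\rfloor}$. It would be useful to know whether weights can reach the constant $3/2$. The exact binary exponent for a fixed $k$ also remains open, as does the least width for larger domains when $k=1$ or $k=2$. Finally, our weights are optimal as a worst-case guarantee. Finding the weights that tie the most outcomes of a given net is a separate problem.

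## References

[Ahmed and Mouhoub, 2021] S. Ahmed and M. Mouhoub. Constrained optimization with qualitative preferences. arXiv:2109.12179.

[Bigot et al., 2013] D. Bigot, H. Fargier, J. Mengin and B. Zanuttini. Probabilistic conditional preference networks. In *Proc. UAI*. arXiv:1309.6817.

[Boutilier et al., 2004a] C. Boutilier, R. Brafman, C. Domshlak, H. Hoos and D. Poole. CP-nets: A tool for representing and reasoning with conditional ceteris paribus preference statements. *JAIR*, 21:135–191.

[Boutilier et al., 2004b] C. Boutilier, R. Brafman, C. Domshlak, H. Hoos and D. Poole. Preference-based constrained optimization with CP-nets. *Computational Intelligence*, 20(2):137–157.

[Domshlak et al., 2003] C. Domshlak, F. Rossi, K. B. Venable and T. Walsh. Reasoning about soft constraints and conditional preferences: complexity results and approximation techniques. In *Proc. IJCAI*. arXiv:0905.3766.

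[Kocábová et al., 2007] P. Kocábová, Z. Masáková and E. Pelantová. Ambiguity in the m-bonacci numeration system. *Discrete Mathematics and Theoretical Computer Science*, 9(2).

[Laing et al., 2019] K. Laing, P. A. Thwaites and J. P. Gosling. Rank pruning for dominance queries in CP-nets. *JAIR*, 64:55–107.

[Li et al., 2011] M. Li, Q. B. Vo and R. Kowalczyk. Efficient heuristic approach to dominance testing in CP-nets. In *Proc. AAMAS*.

[Stanley, 1980] R. P. Stanley. Weyl groups, the hard Lefschetz theorem, and the Sperner property. *SIAM Journal on Algebraic and Discrete Methods*, 1(2):168–184.

[Wilson et al., 2019] N. Wilson, D. Dubois and H. Prade. CP-nets, π-pref nets, and Pareto dominance. In *Proc. SUM*.
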